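\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.88in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NaN}{\varnothing}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Finite Sample Bound for\\ Density Ratio Estimation with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density Ratio Estimation (DRE) can be biased when data are missing not at random. Givens, Liu and Reeve (2023) removed this bias with a weighted procedure, M-KLIEP, and showed that its parameter error is $O(\sqrt{\log(1/\delta)/\meff})$ with probability $1-\delta$, where $\meff$ is the effective sample size. We give a self-contained proof of this theorem, under the same assumptions, in about a page. It rests on the inequalities $1+x+x^2/4\leq e^x\leq 1+x+x^2$ for $|x|\leq1$. The upper one shows that finitely many scalar averages are accurate, and the lower one shows that their accuracy confines the estimator to a small ball. We use no vector or matrix concentration, and no gradient or Hessian of the sample objective. Finally, we give short extensions which improve the constant and the bound on the normalising term.
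\end{abstract}

\section{INTRODUCTION}
Density Ratio Estimation (DRE) compares two distributions by learning the quotient of their densities from samples. A standard method is the Kullback-Leibler Importance Estimation Procedure (KLIEP) \citep{Sugiyama2008}, often used with a log-linear model \citep{Tsuboi2009}. When the chance of losing an observation depends on its value, the data are missing not at random (MNAR), and KLIEP run on the surviving observations generally targets the wrong ratio. \citet{Givens2023} corrected this by inverse probability weighting. Their main result (their Theorem 2) is a finite sample error bound for the resulting estimator, M-KLIEP. It also underlies their power guarantee for Neyman-Pearson classification.

Their proof studies the derivatives of the sample objective, which are ratios of random sums. The Hessian is bounded below throughout a ball, using a lemma on weighted sample covariances that combines a matrix Chernoff inequality \citep{Tropp2015} with a vector Bernstein inequality \citep{Kohler2017}. The error of an auxiliary constrained estimator is then related to the gradient through the KKT conditions and a mean value argument. Lastly, the numerator and denominator in the gradient are controlled separately. We know of no later proof of this theorem. General results on smooth M-estimators \citep{Bach2010,Kuchibhotla2018} offer a replacement for the middle step, but they take control of the sample gradient and Hessian as an input, so the other two steps remain.

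The devices we use instead all have precedents. Writing the objective as an average of exponentials of centred features is standard in exponential tilting \citep{Kitamura1997} and covariate balancing \citep{Signorovitch2010}, and \citet{Banzato2025} use this form to characterise when the KLIEP estimator exists. Locating the minimiser of a convex function from its values on a sphere is the argument of \citet[Lemma 2]{Hjort1993}. The closest relative of our key lemma is Lemma A2 of \citet{Newey2004}, which gives an asymptotic rate for a tilting parameter from concavity and a second order expansion. A quadratic lower bound on an average of exponentials appears in \citet{Kim2023}. What we add is an arrangement of these ideas which reduces the whole finite sample, two-sample, MNAR statement to one chain of inequalities and a scalar Chernoff bound.

The contributions of this paper are:
\begin{itemize}
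\item We prove the M-KLIEP bound at full strength, including for incorrectly specified models, without appeal to any of the results above. The same argument shows that the estimator exists and is unique.
\item We show that the explicit dependence of the constant on the dimension can be removed, and we remove a missingness factor from the known bound on the normalising term. Neither extension is needed for the main proof.
\end{itemize}

\section{MISSING DATA \& M-KLIEP}
\subsection{Missing Data Framework}
We work in the setting of \citet{Givens2023}. For each class $\omega\in\{0,1\}$, let $Z^\omega$ be a random variable in a measurable space $\mathcal Z$ and let $\varphi^\omega:\mathcal Z\to[0,1)$ be a known measurable function. Given $Z^\omega$, the observation $X^\omega$ equals the missing symbol $\NaN$ with probability $\varphi^\omega(Z^\omega)$, and otherwise equals $Z^\omega$. We see IID copies $X^\omega_1,\dotsc,X^\omega_{n_\omega}$ of $X^\omega$. The \emph{effective sample size} is
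\begin{align*}
\meff\coloneqq\min_{\omega\in\{0,1\}}n_\omega(1-\|\varphi^\omega\|_\infty).
\end{align*}
We assume $\meff>0$, since otherwise there is nothing to prove.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $[d]\coloneqq\{1,\dotsc,d\}$, and $\|h\|_\infty\coloneqq\sup_z\|h(z)\|$. For a bounded measurable function $h$ on $\mathcal Z$, its population mean and inverse probability weighted mean \citep{Horvitz1952} are
\begin{align*}
\E_\omega[h]\coloneqq\E[h(Z^\omega)],\qquad
\hE_\omega[h]\coloneqq\frac1{n_\omega}\sum_{i:\,X_i^\omega\neq\NaN}\frac{h(X_i^\omega)}{1-\varphi^\omega(X_i^\omega)}.
\end{align*}
Both are linear and order preserving in $h$, although $\hE_\omega[1]$ need not equal $1$. If $h$ depends on the data, the data are held fixed in $\E_\omega[h]$.

\subsection{KLIEP with Missing Data}
Fix a bounded measurable feature map $f=(f_1,\dotsc,f_d):\mathcal Z\to\R^d$, and model the ratio of the density of $Z^1$ to that of $Z^0$ as proportional to $\exp(\theta^\top f)$. The population and sample losses are
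\begin{align*}
L(\theta)\coloneqq-\theta^\top\E_1[f]+\log\E_0[e^{\theta^\top f}],\qquad
\hat L(\theta)\coloneqq-\theta^\top\hE_1[f]+\log\hE_0[e^{\theta^\top f}].
\end{align*}
The target $\tilde\theta$ is the minimiser of $L$ over $\R^d$, which we take to exist, as \citet{Givens2023} do. The M-KLIEP estimator $\hat\theta$ is the minimiser of $\hat L$ over $\R^d$. The true density ratio need not belong to the model. The only property of $\tilde\theta$ we use is $\nabla L(\tilde\theta)=0$, that is,
\begin{align}\label{eq:stationary}
\E_0[e^{\tilde\theta^\top f}f]=\E_0[e^{\tilde\theta^\top f}]\,\E_1[f].
\end{align}

\section{PROPOSED PROOF}
For $|x|\leq1$ the exponential series gives $|e^x-1-x-x^2/2|\leq(e-5/2)x^2\leq x^2/4$, and hence
\begin{align}\label{eq:exp}
1+x+\frac{x^2}{4}\leq e^x\leq1+x+x^2.
\end{align}
The upper inequality yields the only probabilistic fact we need.

\begin{lemma}\label{lemma:chernoff}
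Let $h:\mathcal Z\to[-1,1]$ be measurable. For $\omega\in\{0,1\}$ and $\eta\in(0,1]$,
\begin{align*}
\prob\left(|(\hE_\omega-\E_\omega)[h]|>\eta\right)\leq2\exp(-\meff\,\eta^2/4).
\end{align*}
\end{lemma}
The proof is the usual Chernoff calculation and is written out in Appendix \ref{app:chernoff}. We now state the main theorem.

\subsection{Finite Sample Bound}
\begin{theorem}[\citealp{Givens2023}, Theorem 2]\label{thm:main}
Assume that $b\coloneqq\|f\|_\infty<\infty$ and that the smallest eigenvalue $\smin$ of $\var(f(Z^0))$ is positive. There is a constant $C\geq1$, depending only on $b$, $\smin$, $\|\tilde\theta\|$ and $d$, with the following property. If $\delta\in(0,1/2]$ and $\meff>C\log(1/\delta)$, then with probability at least $1-\delta$ the loss $\hat L$ has a unique minimiser $\hat\theta$, and
\begin{align*}
\|\hat\theta-\tilde\theta\|\leq\sqrt{\frac{C\log(1/\delta)}{\meff}}.
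\end{align*}
\end{theorem}
The assumptions are written here as in the appendix of \citet{Givens2023}. Our proof gives the explicit constant
\begin{align}\label{eq:constant}
C=K\left(\frac{60}{\lambda}\right)^2\max\{1,b^{-2}\},\qquad\text{where}\quad
\lambda\coloneqq\frac{\smin}{b^2}e^{-2b\|\tilde\theta\|}\in(0,1],\quad K\coloneqq4d^2\log_2(16d^2).
\end{align}

\subsection{From Moments to Parameters}
The key lemma is deterministic. Exponentiating the sample loss turns it into a single weighted mean. The lower inequality in \eqref{eq:exp} then replaces the integrand by a quadratic, so that only moments of order at most two matter. We normalise to $b=1$, which is no loss of generality, and set
\begin{align*}
\rho\coloneqq\exp(\tilde\theta^\top f-\|\tilde\theta\|),\qquad\text{so that}\quad e^{-2\|\tilde\theta\|}\leq\rho\leq1.
\end{align*}

\begin{lemma}\label{lemma:key}
Let $b=1$ and $0<\eps\leq\lambda/60$. Suppose that for every unit vector $v\in\R^d$ and every $k\in\{0,1,2\}$,
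\begin{align}\label{eq:moments}
\big|(\hE_1-\E_1)[v^\top f]\big|\leq\eps,\qquad\big|(\hE_0-\E_0)[\rho\,(v^\top f)^k]\big|\leq\eps.
\end{align}
Then $\hat L$ has a unique minimiser $\hat\theta$, and $\|\hat\theta-\tilde\theta\|<20\eps/\lambda$.
\end{lemma}

\begin{proof}
Up to a positive factor not depending on $u$, $\exp\hat L(\tilde\theta+u)$ equals the convex function
\begin{align*}
F(u)\coloneqq\hE_0\left[\rho\exp\{u^\top(f-\hE_1[f])\}\right].
\end{align*}
Let $t\coloneqq20\eps/\lambda\leq1/3$. Fix a unit vector $v$ and put $y\coloneqq v^\top f-c$, where $c\coloneqq\hE_1[v^\top f]$. As $|c|\leq1+\eps\leq2$, we have $|ty|\leq1$. By \eqref{eq:stationary}, and because a second moment about any point is at least the variance,
\begin{align}\label{eq:population}
\E_0[\rho y]=\E_0[\rho]\,(\E_1[v^\top f]-c)\geq-\eps,\qquad
\E_0[\rho y^2]\geq e^{-2\|\tilde\theta\|}\smin=\lambda.
\end{align}
Now $y+ty^2/4$ is a quadratic in $v^\top f$ whose coefficients have absolute sum at most $3+9t/4<4$. Using \eqref{eq:exp}, \eqref{eq:moments} and \eqref{eq:population} in turn,
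\begin{align}\label{eq:chain}
\frac{F(tv)-F(0)}{t}\;\geq\;\hE_0\Big[\rho\Big(y+\frac{ty^2}{4}\Big)\Big]\;>\;\E_0\Big[\rho\Big(y+\frac{ty^2}{4}\Big)\Big]-4\eps\;\geq\;\frac{t\lambda}{4}-5\eps\;=\;0.
\end{align}
Thus $F(u)>F(0)$ whenever $\|u\|=t$, and by convexity whenever $\|u\|\geq t$. In particular the sum defining $F$ is not empty, so $\hat L$ is finite. Being continuous, $F$ therefore attains its global minimum, and does so only in $\{\|u\|<t\}$.

Finally, a positive sum of exponentials of linear functions is either strictly convex or constant along each line. On a line through two minimisers $F$ could be neither, so the minimiser is unique.
\end{proof}

Condition \eqref{eq:moments} involves only the weighted means of $f_j$ in class $1$ and of $\rho$, $\rho f_j$, $\rho f_jf_l$ in class $0$. Theorem \ref{thm:main} now follows from Lemma \ref{lemma:chernoff} by a union bound over these $(d+1)^2$ functions. The arithmetic is given in Appendix \ref{app:main}.

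\begin{remark}
The proof does not need the two samples to be independent of each other. Taking $\varphi^0=\varphi^1=0$ gives the corresponding bound for ordinary KLIEP.
\end{remark}

\subsection{Extensions}
The union bound puts a factor of order $d^2\log d$ in $C$, where the original proof has one of order $\log d$. The statement of the theorem allows this, but the factor can be avoided altogether while leaving Lemma \ref{lemma:key} unchanged.

\begin{prop}\label{prop:dimension}
Theorem \ref{thm:main} also holds with $K=30$ in \eqref{eq:constant}.
\end{prop}
See Appendix \ref{app:dimension} for the proof. To estimate the density ratio itself one also needs the normalising term $N\coloneqq\E_0[e^{\tilde\theta^\top f}]$, which M-KLIEP estimates by $\hat N\coloneqq\hE_0[e^{\hat\theta^\top f}]$.

\begin{corollary}\label{cor:normaliser}
Under the conditions of Theorem \ref{thm:main}, with $C$ as in \eqref{eq:constant} and either value of $K$, with probability at least $1-\delta$ the conclusion of that theorem holds together with
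\begin{align*}
|\hat N-N|\leq e^{b\|\tilde\theta\|}\sqrt{\frac{C\log(1/\delta)}{\meff}}.
\end{align*}
\end{corollary}
This is proved in Appendix \ref{app:normaliser}. The corresponding bound of \citet{Givens2023} carries an additional factor $(1-\|\varphi^0\|_\infty)^{-1}$.

\section{DISCUSSION \& CONCLUSIONS}
We have derived the finite sample bound for M-KLIEP from a two-sided quadratic bound on the exponential. Three features account for the saving. First, removing the logarithm leaves no random denominators. Second, we compare values of the objective through a pointwise inequality, so no Hessian has to be controlled on a ball, and no constrained estimator or mean value argument is needed. Third, in \eqref{eq:chain} we pass from the sample to the population before using the variance assumption, so no eigenvalue of a random matrix appears. The missingness enters only through Lemma \ref{lemma:chernoff}.

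The minimax lower bound and the Neyman-Pearson results of \citet{Givens2023} are separate statements, which we have not revisited. A natural next step is the case where the missingness functions are learned. The proof of Lemma \ref{lemma:key} works for any non-negative weights, including data-dependent ones, so it would suffice to verify \eqref{eq:moments} for the learned weights.

\appendix
\section{ADDITIONAL PROOFS}
Sections \ref{app:chernoff} and \ref{app:main} complete the proof of Theorem \ref{thm:main}. The other two sections concern only the extensions.

\subsection{Proof of Lemma \ref{lemma:chernoff}}\label{app:chernoff}
\begin{proof}
Drop the class index and let $q\coloneqq1-\|\varphi\|_\infty$, so that $nq\geq\meff$. Then $\hE[h]$ is the average of $n$ IID copies of a variable $W$ which, given $Z$, equals $h(Z)/(1-\varphi(Z))$ with probability $1-\varphi(Z)$ and is $0$ otherwise. Hence
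\begin{align}\label{eq:W}
\E[W]=\E[h(Z)],\qquad|W|\leq\frac1q,\qquad\E[|W|^2]=\E\left[\frac{|h(Z)|^2}{1-\varphi(Z)}\right]\leq\frac1q.
\end{align}
For $s\coloneqq q\eta/2$ we have $|sW|\leq1$, so \eqref{eq:exp} gives $\E[e^{sW}]\leq1+s\E[W]+s^2/q\leq\exp(s\E[W]+s^2/q)$. By independence and Markov's inequality,
\begin{align*}
\prob\left(\hE[h]-\E[W]>\eta\right)\leq\exp\{n(s^2/q-s\eta)\}=\exp(-nq\eta^2/4).
\end{align*}
Applying this to $-h$ as well gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Replacing $f$ by $f/b$ multiplies $\tilde\theta$ and $\hat\theta$ by $b$ and leaves $\lambda$ unchanged. We make this replacement and set
\begin{align*}
\eps\coloneqq\sqrt{K\log(1/\delta)/\meff}.
\end{align*}
Since $\meff>C\log(1/\delta)$, we have $\eps\leq\lambda/60$.

Apply Lemma \ref{lemma:chernoff} with $\eta=\eps/d$ to the functions $f_j$ in class $1$ and $\rho,\ \rho f_j,\ \rho f_jf_l$ in class $0$, for $j,l\in[d]$. These are $(d+1)^2\leq4d^2$ non-random functions bounded by $1$. As $\delta\leq1/2$, the probability that any of their weighted means errs by more than $\eps/d$ is at most
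\begin{align*}
8d^2\,\delta^{\log_2(16d^2)}=8d^2\,\delta^{\log_2(8d^2)}\cdot\delta\leq\delta.
\end{align*}
Outside this event \eqref{eq:moments} holds, because for a unit vector $v$ and $k\leq2$ the coefficients of $(v^\top f)^k$, as a polynomial in $f_1,\dotsc,f_d$, have absolute sum $(\sum_j|v_j|)^k\leq d$. Lemma \ref{lemma:key} then gives a unique minimiser which, on the original scale, satisfies
\begin{align*}
\|\hat\theta-\tilde\theta\|<\frac{20\eps}{\lambda b}\leq\sqrt{\frac{C\log(1/\delta)}{\meff}}.&\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:dimension}}\label{app:dimension}
We first need a vector version of Lemma \ref{lemma:chernoff}. Bounds of this kind are classical. The argument below is a variant of that of \citet{Pinelis1994}, who works with $\cosh\|x\|$.

\begin{lemma}\label{lemma:vector}
Let $h:\mathcal Z\to\R^p$ be measurable with $\|h\|_\infty\leq1$. For $\omega\in\{0,1\}$ and $\eta\in(0,1]$,
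\begin{align*}
\prob\left(\|(\hE_\omega-\E_\omega)[h]\|>\eta\right)\leq\exp(1-\meff\,\eta^2/6).
\end{align*}
\end{lemma}
\begin{proof}
Define $q$ and $W$ as in Section \ref{app:chernoff}, so that \eqref{eq:W} holds with norms in place of absolute values. Put $s\coloneqq q\eta/3$ and $Y\coloneqq s(W-\E[W])$. Then $\E[Y]=0$, $\|Y\|\leq1$ and $\E[\|Y\|^2]\leq s^2/q$.

Let $\psi(x)\coloneqq\sqrt{1+\|x\|^2}$ and, for fixed $x\in\R^p$, let $\Delta\coloneqq\psi(x+Y)-\psi(x)$. As $\psi$ is $1$-Lipschitz, $|\Delta|\leq\|Y\|\leq1$. By Jensen's inequality and $\psi\geq1$,
\begin{align*}
\E[\Delta]\leq\sqrt{\psi(x)^2+s^2/q}-\psi(x)\leq\frac{s^2}{2q}.
\end{align*}
Hence \eqref{eq:exp} gives $\E[e^\Delta]\leq\exp\{3s^2/(2q)\}$ for every $x$. Conditioning on one summand at a time, the sum $S$ of $n$ IID copies of $Y$ satisfies $\E[e^{\psi(S)}]\leq\exp\{1+3ns^2/(2q)\}$. Since $\psi(S)\geq\|S\|$, Markov's inequality bounds the probability in question by
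\begin{align*}
\prob(\|S\|>ns\eta)\leq\exp\left\{1+\frac{3ns^2}{2q}-ns\eta\right\}=\exp(1-nq\eta^2/6).&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dimension}]
Rescale and define $\eps$ as in Section \ref{app:main}, now with $K=30$. Apply Lemma \ref{lemma:vector} with $\eta=\eps$ to $f$ in class $1$ and to $\rho$, $\rho f$ and $\rho ff^\top$ in class $0$, using the Frobenius norm for the last. Except with probability $4e\delta^5\leq\delta$, all four errors have norm at most $\eps$. By the Cauchy-Schwarz inequality this implies \eqref{eq:moments}, and we conclude by Lemma \ref{lemma:key} as before.
\end{proof}

\subsection{Proof of Corollary \ref{cor:normaliser}}\label{app:normaliser}
\begin{proof}
Rescaling $f$ changes none of $N$, $\hat N$ and $b\|\tilde\theta\|$, so we rescale as in Section \ref{app:main} and work on the same event, on which \eqref{eq:moments} holds. Put $u\coloneqq\hat\theta-\tilde\theta$ and $t\coloneqq20\eps/\lambda$. By Lemma \ref{lemma:key}, $|u^\top f|\leq t\leq1/3$, so \eqref{eq:exp} gives $|e^{u^\top f}-1|\leq4t/3$. Therefore
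\begin{align*}
e^{-\|\tilde\theta\|}|\hat N-N|\leq\hE_0\big[\rho\,|e^{u^\top f}-1|\big]+\big|(\hE_0-\E_0)[\rho]\big|\leq\frac{4t}{3}(1+\eps)+\eps\leq2t,
\end{align*}
where we used $\eps\leq1/60$ and $\eps\leq t/20$. Finally, $2t=40\eps/\lambda\leq\sqrt{C\log(1/\delta)/\meff}$.
\end{proof}

\end{document}
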